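\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Differentially Private Boosting for the Price of One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private greedy learners divide their privacy budget among their steps. This paper shows that boosting can be done without such a division. For any Lipschitz and strongly convex loss, our algorithm StratBoost handles $M$ adaptively chosen lists of $N$ arbitrary candidate updates on $n$ records. In every round it lowers the total training loss as much as the best candidate with the best step size, up to $\mathrm{polylog}(n,M,N,1/\delta)/\alpha$, and the whole run is $(\alpha,\delta)$-differentially private. Composition gives an error of about $(n/\alpha^2)^{1/3}$, and we prove that no booster that outputs convex combinations of its candidates does better. StratBoost avoids this bound by letting the step size vary over $O(\log n)$ public regions of the input space. As consequences, we obtain a polynomial-time private learner for rule ensembles with the minimax rate up to logarithms, a single private model that is nearly optimal on each of many overlapping groups, and a generalization guarantee for adaptively proposed models.
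\end{abstract}

\section{Introduction}
Tree ensembles and other boosted models are built from a long sequence of greedy corrections. Early corrections affect most of the data, while late ones often concern few records. A hospital that refines a risk score may find the effect of age in the first round, and find a thousand rounds later that the score is wrong for patients with a rare combination of conditions. Each correction is chosen by looking at the records, so under differential privacy \citep{dmns} each one appears to need its own share of the budget.

\citet{wdb} treat private top-down decision tree learning as a boosting problem, following \citet{km}. They isolate this cost in a budgeting function that divides the privacy parameter $\alpha$ among the levels of the tree. With uniform budgeting, each of $M$ splits is chosen to within $\widetilde O(M/\alpha)$ records of the best, and their experiments show that the schedule affects accuracy. We ask whether a greedy learner needs a schedule at all. We pose the question for general boosting, where the updates are arbitrary and the same record may be corrected any number of times.

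Standard tools suggest that it does. Suppose each round must be within $\Delta$ of the best update, measured in total loss over $n$ records. At most $n/\Delta$ rounds can gain $\Delta$. The sparse vector technique with advanced composition \citep{dr} pays only for these rounds, so $\Delta\approx\sqrt{n/\Delta}/\alpha$, that is, $\Delta\approx(n/\alpha^2)^{1/3}$. Smaller subpopulations get no guarantee, and collecting more data raises the threshold.

We reduce this error to a polylogarithmic multiple of $1/\alpha$. Our algorithm tracks, for every point of the input space, the sum of the squared changes made so far to its prediction. This \emph{movement} is public, and we show that it controls the privacy loss of a record at that point. Curvature of the loss bounds the average movement, but a few records can be pushed back and forth by updates that help the others. We therefore group points into strata by their movement and give each stratum its own step size. A stratum then moves only when its own loss falls. It follows that at most half of its records ever reach the next stratum, so no record moves by more than $O(\log n)$.

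The paper makes three contributions.
\begin{enumerate}
\item We give StratBoost, whose error in every round is $\widetilde O(1/\alpha)$, for arbitrary adaptively chosen candidates and with no weak learning assumption (Theorem~\ref{thm:main}).
\item We derive guarantees for boosted trees, overlapping groups, rule ensembles and adaptively proposed models (Corollary~\ref{cor:groups} and Theorems~\ref{thm:rules} and~\ref{thm:adaptive}).
\item We prove that some departure from ordinary boosting is necessary. Every booster that stays in the convex hull of its candidates has error $\Omega((n/\alpha^2)^{1/3})$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Works}
Private greedy trees and ensembles \citep{fs10,wdb,nh,maddock} compose over levels and trees. Private boosters for the weak learning model \citep{bcs,asadi} compose over rounds. When splits are chosen without the data, \citet{privtree} and \citet{lumberjack} decide where to stop with little or no dependence on depth.

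The closest technique is that of \citet{glmrt}. They show that repeated exponential mechanisms cost little more than one if the realized contributions of each record are nonnegative and have a bounded sum. \citet{cnz} allow signed contributions with a bounded sum of absolute values, and \citet{bf} apply the technique to decision lists. Our Lemma~\ref{lem:comp} is a second-order version of this argument. In those problems the bound for each record follows from covering or submodularity. Boosting has no such bound, and our main idea is a way to enforce one at almost no cost in accuracy.

Individual accounting \citep{kms,fz} drops records that exhaust their budget. For boosting, the average bound alone allows a constant fraction of the records to be dropped at a constant budget, whereas our strata lose none. Target charging \citep{cl} is another way to pay only for certain outcomes. \citet{prem} obtain polylogarithmic additive error for counting queries when relative error is also allowed.

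Accepting only significant improvements is the idea of the Ladder \citep{bh}. \citet{hardt} combines it with noise and advanced composition, and \citet{zhb} use that approach for multi-group learning \citep{th}. Our use of midpoints comes from the star algorithm of \citet{audibert}.

\section{Preliminaries}
A dataset $S$ consists of $n\ge2$ records $(x,y)\in X\times Y$. A predictor is a map $F:X\to U$, where $U$ is a convex subset of a normed space with diameter at most $1$. The loss $\lambda(p,y)$ is $1$-Lipschitz in $p$ and, for some $\mu\in(0,1]$, satisfies
\begin{equation}\label{eq:curv}
\lambda\Big(\frac{p+p'}2,y\Big)\le\frac{\lambda(p,y)+\lambda(p',y)}2-\frac\mu8\|p-p'\|^2 .
\end{equation}
We write $L(F)=\sum_{(x,y)\in S}\lambda(F(x),y)$ for the \emph{total} training loss.

The main example is the squared loss $\frac12(p-y)^2$ with $Y\subseteq U=[0,1]$ and $\mu=1$. For binary labels and a tree that predicts leaf averages, $L$ is proportional to the Gini potential. After rescaling, the multiclass Brier loss also qualifies, as does the logistic loss on a bounded range of scores, with $\mu$ depending on the range. The notation $\widetilde O$ treats $\mu$ as a constant and hides powers of logarithms of the other parameters.

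\subsection{Greedy Boosting}
Boosting starts from a public predictor $F_1$ and runs for at most $M$ rounds. In round $t$ the booster receives a nonempty list $\cC_t$ of at most $N$ candidate predictors and publishes $F_{t+1}$. The list is chosen by a \emph{strategy}, which is an arbitrary function of everything published so far.

\begin{definition}
A run is \emph{$\Delta$-greedy} on $S$ if, in every round $t$, we have $L(F_{t+1})\le L(F_t)$ and
\[
L(F_{t+1})\le L\big(F_t+c(g-F_t)\big)+\Delta\qquad\text{for all }g\in\cC_t,\ c\in[0,1].
\]
\end{definition}
Non-private greedy boosting with exact line search is $0$-greedy.

\subsection{Differential Privacy}
Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\alpha,\delta)$-differentially private if $\Pr(\mathcal A(S)\in O)\le e^\alpha\Pr(\mathcal A(S')\in O)+\delta$ for all neighbors $S,S'$ and all events $O$. For a booster, we require this of the entire transcript, for every strategy. Randomized strategies are covered by conditioning on their coins. Throughout, $\alpha\in(0,1]$ and $\delta\in(0,1/e]$, and $\beta\in(0,1)$ denotes a failure probability.

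The exponential mechanism \citep{mt} picks an option with probability proportional to $e^{\eta q}$, where $q$ is its score. If there are at most $A$ options, the chosen score falls more than $\xi$ below the maximum with probability at most $Ae^{-\eta\xi}$.

\section{Differentially Private Greedy Boosting}
StratBoost, given in Algorithm~\ref{alg}, uses the parameters
\begin{gather*}
K=\lfloor\log_2n\rfloor+1,\qquad W=1+\frac{24}\mu,\qquad V=4(KW+1),\qquad \Lambda=\ln\frac1\delta,\\
\eta=\frac{\alpha}{12\Lambda+3\sqrt{V\Lambda}},\qquad A=N(n+1)^K,\qquad \xi=\frac1\eta\ln\frac{AM}\beta .
\end{gather*}
Note that $\eta\le1/12$ and $\xi\ge1$, and that $\eta$ does not depend on $M$.

The \emph{movement} of $x\in X$ before round $t$ is $v_t(x)=\sum_{s<t}\|F_{s+1}(x)-F_s(x)\|^2$. For $0\le j<K$, \emph{stratum} $j$ is
\[
X_{t,j}=\{x: jW\le v_t(x)<(j+1)W\}.
\]
Points with $v_t(x)\ge KW$ are \emph{frozen}. An \emph{option} is a pair $(g,c)$ with $g\in\cC_t$ and $c=(c_0,\dots,c_{K-1})\in\{0,\frac1n,\dots,1\}^K$. It defines the predictor
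\[
F_t^{g,c}(x)=\begin{cases}F_t(x)+c_j\,(g(x)-F_t(x))&\text{if }x\in X_{t,j},\\ F_t(x)&\text{if $x$ is frozen.}\end{cases}
\]
A round is \emph{idle} if the chosen $c$ is zero, and \emph{active} otherwise.

\begin{algorithm}[h]
\caption{StratBoost}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $S$, predictor $F_1$, bounds $M,N$, privacy $\alpha,\delta$, failure probability $\beta$
\For{$t=1,\dots,M$}
\State Receive the list $\cC_t$
\State Give each option the score $q_S(g,c)=L(F_t)-L(F_t^{g,c})-3\xi\,|\{j:c_j\ne0\}|$
\State Sample $(g,c)$ with probability proportional to $\exp(\eta\,q_S(g,c))$ and publish it
\State $F_{t+1}\gets F_t^{g,c}$
\EndFor
\end{algorithmic}
\end{algorithm}

For fixed $g$, the sampling weight is a product over the strata. One can therefore sample $g$ from its marginal and then each $c_j$ independently, using $O(Nn^2)$ loss evaluations and arithmetic operations per round. To predict at a new point, one replays the published options and keeps track of that point's movement.

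\medskip\noindent\textbf{Privacy guarantee:} A record's contribution to the score of the \emph{chosen} option is at most the change in its prediction. Freezing bounds the sum of the squares of these changes by $KW+1$ on every transcript. Lemma~\ref{lem:comp} shows that this suffices for privacy, even though the record may also affect the scores of rejected options in every round.

\medskip\noindent\textbf{Utility guarantee:} Freezing could prevent useful updates. Our main theorem rests on the fact that, with high probability, no record of $S$ is ever frozen.

\begin{theorem}\label{thm:main}
StratBoost is $(\alpha,\delta)$-differentially private. For every dataset and every strategy, with probability at least $1-\beta$, each active round lowers $L$ by at least $2\xi$ and the run is $\Delta$-greedy with
\[
\Delta=(3K+2)\xi=O\left(\frac{\log n}{\alpha}\Big(\log\frac1\delta+\sqrt{\frac{\log n\,\log(1/\delta)}{\mu}}\Big)\Big(\log\frac{NM}\beta+\log^2n\Big)\right).
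\]
\end{theorem}
\begin{proof}[Proof Sketch]
A stratum takes a step only if the step gains at least $2\xi$ there and is nearly as good as half of that step. By curvature, the movement of its records is then at most $12/\mu$ times their gain. While a record stays in one stratum its gains telescope to at most $1$, and to leave the stratum it must move by $24/\mu$. So at most half of the records that enter a stratum leave it, and none gets past the last one. Every update with a common step size therefore remains available. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\noindent\textbf{Application 1: boosted trees.} Take the squared loss and a finite class $H\subseteq\{0,1\}^X$ of splitting functions, and let $\clip$ denote projection onto $[0,1]$. Offer the candidates $\clip(F_t+b_0\mathbf 1_{\ell_0}+b_1\mathbf 1_{\ell_1})$, where $\ell_0,\ell_1$ result from splitting a leaf of the current tree by some $h\in H$, and $b_0,b_1\in[-1,1]$ are multiples of $1/n$. The published option says which split to add, and a new tree may be started at any time. Every round then gains as much as the best least-squares split of the current residuals, up to $\widetilde O(1/\alpha)$. The number of trees enters only through a logarithm.

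\medskip\noindent\textbf{Application 2: overlapping groups.} One private model can serve many groups at once, each about as well as if it had the whole budget to itself.

\begin{corollary}\label{cor:groups}
Let $\mathcal E$ be a finite family of subsets of $X$ and $\mathcal H$ a finite family of predictors. There is an $(\alpha,\delta)$-differentially private algorithm, running in time polynomial in $n$, $|\mathcal E|$ and $|\mathcal H|$, whose output $F$ satisfies, with probability at least $1-\beta$,
\[
\sum_{(x,y)\in S:\,x\in E}\big(\lambda(F(x),y)-\lambda(h(x),y)\big)\le\widetilde O(1/\alpha)\qquad\text{for all }E\in\mathcal E,\ h\in\mathcal H .
\]
\end{corollary}
\begin{proof}
Take $M=n$. For each pair $(E,h)$, offer the predictor equal to $h$ on $E$ and to $F_t$ elsewhere. The loss can fall by at most $n$ in total, so on the event of Theorem~\ref{thm:main} some round is idle. Output the predictor of the first such round. In the greedy inequality with $c=1$, the records outside $E$ cancel.
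\end{proof}

\noindent\textbf{Application 3: rule ensembles.} Let $S$ be drawn i.i.d.\ from a distribution $P$ on $X\times[0,1]$, let $f^*(x)=\E[y\mid x]$, and let $\|\cdot\|_P$ be the $L^2(P)$ norm. For a finite class $H\subseteq\{0,1\}^X$ and $a\in\mathbb R^H$, put
\[
f_a=\sum_{h\in H}a_hh,\qquad B(a)=\sum_{h\in H}|a_h|\sqrt{\Pr(h(x)=1)} .
\]
A rule that applies to few points contributes little to $B(a)$. If $H$ contains the indicators of all possible leaves of depth at most $D$, then every sum of depth-$D$ trees is some $f_a$.

\begin{theorem}\label{thm:rules}
There is an $(\alpha,\delta)$-differentially private algorithm, running in time polynomial in $n$ and $|H|$, whose output $\hat F$ satisfies, for every $P$ and every $a\in\mathbb R^H$,
\[
\E\|\hat F-f^*\|_P^2\le2\|f_a-f^*\|_P^2+\widetilde O\Big(\frac{B(a)}{\sqrt{\alpha n}}+\frac1{\alpha n}\Big).
\]
\end{theorem}
\begin{proof}[Proof Sketch]
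We offer the steps of the relaxed greedy algorithm and follow the non-private analysis of \citet{bcdd}. After $m$ rounds the expected excess training loss is $O(nB(a)^2/m+m\Delta)$. Each later active round gains more than its description length, so continuing does not cause overfitting. See Appendix~\ref{app:rules}.
\end{proof}

This is the rate of \citet{bcdd} with $\alpha n$ in place of $n$. The algorithm needs neither $B(a)$ nor a tuned number of rounds. With the value of $\Delta$ given by composition, the same analysis yields only $B(a)/(\alpha n)^{1/3}$. The exponent $1/3$ also appears in the bound of \citet{hu} for private optimization over an $\ell_1$ ball under second moment assumptions.

\medskip\noindent\textbf{Application 4: adaptively proposed models.} Let $S$ be drawn i.i.d.\ from $P$, and let $R(F)=\E_P\lambda(F(x),y)$. An analyst submits predictors $g_1,\dots,g_N$ and receives a predictor $\hat F_i$ after submitting $g_i$. The analyst may know $P$, but sees $S$ only through these replies.

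\begin{theorem}\label{thm:adaptive}
There is an $(\alpha,\delta)$-differentially private algorithm such that, for every analyst,
\[
\E\max_{j\le i\le N}\big(R(\hat F_i)-R(g_j)\big)\le\widetilde O\Big(\frac1{n^{2/3}}+\frac1{\alpha n}\Big).
\]
\end{theorem}
\begin{proof}[Proof Sketch]
After each submission we offer all submissions until a round is idle. Curvature then gives the current predictor an empirical advantage over each $g_j$ that absorbs the variance of the comparison. A mutual information bound transfers this to $P$. See Appendix~\ref{app:adaptive}.
\end{proof}

We do not claim the exponent $2/3$ as new, since variance-sensitive holdout methods \citep{fs17} point to the same value. The content of the theorem is that privacy adds only $\widetilde O(1/(\alpha n))$.

\section{Lower Bounds}
Call a booster \emph{convex} if each $F_{t+1}$ lies in the convex hull of $F_1$ and $\cC_1\cup\dots\cup\cC_t$. This includes every method that moves toward a candidate with one step size in $[0,1]$ per round. It also includes methods that re-optimize all the convex weights.

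\begin{theorem}\label{thm:lower}
Let $\alpha n\ge25^3$ and $\delta\le1/(3n)$, and take the squared loss. There is a fixed sequence of at most $n$ lists, each with two candidates, for which the following holds. If an $(\alpha,\delta)$-differentially private convex booster is $\Delta$-greedy with probability at least $9/10$ on every dataset, then $\Delta\ge10^{-4}(n/\alpha^2)^{1/3}$.
\end{theorem}
\begin{proof}[Proof Sketch]
Each new pair of candidates is slightly better on the bulk of the data, so a convex booster must move to it. The two candidates disagree on a small group, and the weights given to them reveal a new attribute of that group. Forcing progress in order to extract answers is an idea of \citet{hardt}. A fingerprinting argument \citep{buv,dssuv} limits the number of attributes that can be revealed. See Appendix~\ref{app:lower}.
\end{proof}

For unrestricted algorithms, Appendix~\ref{app:simple} shows that the terms $1/\alpha$ in Theorem~\ref{thm:main} and $B(a)/\sqrt{\alpha n}$ in Theorem~\ref{thm:rules} are necessary.

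\section{Conclusion}
For strongly convex losses, a whole run of greedy boosting costs about as much privacy as one of its rounds, provided that the step size may depend on how far a prediction has already moved. Without this freedom the error is polynomial in $n$. Unlike the algorithms of \citet{wdb}, StratBoost uses approximate privacy and a single trusted machine, and its output is not a plain tree or sum of trees. We have not optimized constants or logarithms. We leave open whether Theorem~\ref{thm:main} has an analogue under pure privacy, and whether the term $n^{-2/3}$ in Theorem~\ref{thm:adaptive} can be improved.

\appendix
\section{Appendix}

\subsection{Composition Along the Realized Transcript}
Consider a process with at most $M$ rounds. In each round, the history $\pi$ determines a finite set of options, and option $o$ is chosen with probability proportional to $\exp(\eta\,q_S(\pi,o))$. Fix datasets $S,S'$, let $Q,Q'$ be the resulting laws of the transcript, and put $D=q_{S'}-q_S$.

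\begin{lemma}\label{lem:comp}
Suppose that $|D|\le2$, and that $\sum_tD(\pi_t,o_t)^2\le V$ for every transcript $(o_1,o_2,\dots)$, where $\pi_t=(o_1,\dots,o_{t-1})$. Then for $1\le r\le1/(4\eta)$,
\[
\E_Q\big[(Q'/Q)^r\big]\le\exp(r^2\eta^2V).
\]
\end{lemma}
\begin{proof}
Fix $\pi$, take expectations over $o\sim Q(\cdot\mid\pi)$, and let $z(o)=r\eta D(\pi,o)\in[-\frac12,\frac12]$. By Jensen's inequality,
\[
\Big(\frac{Q'(o\mid\pi)}{Q(o\mid\pi)}\Big)^r=\frac{e^{z(o)}}{(\E e^{\eta D})^r}\le e^{z(o)-\E z}.
\]
As in \citet{cms}, we use the elementary inequality $e^{z-z^2}\le1+z$ for $z\ge-\frac12$. It gives
\[
\E\Big[\Big(\frac{Q'(o\mid\pi)}{Q(o\mid\pi)}\Big)^re^{-z(o)^2}\Big]\le(1+\E z)\,e^{-\E z}\le1 .
\]
Applying this round by round yields $\E_Q[(Q'/Q)^r\exp(-\sum_tz_t^2)]\le1$. Finally, $\sum_tz_t^2\le r^2\eta^2V$ on every transcript.
\end{proof}

\subsection{Proof of Main Theorem \ref{thm:main}}\label{app:main}
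\begin{lemma}\label{lem:priv}
StratBoost is $(\alpha,\delta)$-differentially private. Its transcript laws on neighboring datasets also satisfy $\mathrm{KL}(Q'\|Q)\le\alpha^2$.
\end{lemma}
\begin{proof}
Let $S'$ be obtained from $S$ by replacing $(x,y)$ with $(x',y')$. The history determines $F_t$, the strata and the list. The penalty does not depend on the data. Hence, by the Lipschitz property,
\[
|D(\pi_t,(g,c))|\le\|F_t^{g,c}(x)-F_t(x)\|+\|F_t^{g,c}(x')-F_t(x')\|\le2 .
\]
The movement of any point of $X$ grows by at most $1$ per round and stops growing once it reaches $KW$. On every transcript, therefore, the sum of $D^2$ over the chosen options is at most $2(KW+1)+2(KW+1)=V$.

Apply Lemma~\ref{lem:comp} with $r=3\Lambda/\alpha$. The choice of $\eta$ gives $r\le1/(4\eta)$ and $r^2\eta^2V\le\Lambda$. Also $(r-1)\alpha\ge2\Lambda$, since $\alpha\le1\le\Lambda$. By Markov's inequality,
\[
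Q'(Q'/Q>e^\alpha)\le e^{-(r-1)\alpha}\,\E_Q[(Q'/Q)^r]\le e^{-\Lambda}=\delta .
\]
Thus $Q'(O)\le e^\alpha Q(O)+\delta$ for every event $O$. Taking $r=2$ instead gives $\mathrm{KL}(Q'\|Q)\le\ln\E_Q[(Q'/Q)^2]\le4\eta^2V\le\alpha^2$.
\end{proof}

Let $\cG$ be the event that in every round the chosen score is within $\xi$ of the maximum. There are at most $A$ options per round, so $\Pr(\cG)\ge1-\beta$. Let $S_{t,j}$ be the set of records with $x\in X_{t,j}$, and define their gain and their movement in round $t$ by
\[
\Gamma_{t,j}=\sum_{S_{t,j}}\big(\lambda(F_t(x),y)-\lambda(F_{t+1}(x),y)\big),\qquad
m_{t,j}=\sum_{S_{t,j}}\|F_{t+1}(x)-F_t(x)\|^2 .
\]
Both are zero if the chosen $c_j$ is zero.

\begin{lemma}\label{lem:pay}
On $\cG$, if $c_j\ne0$ in round $t$, then $\Gamma_{t,j}\ge2\xi$ and $m_{t,j}\le\frac{12}\mu\Gamma_{t,j}$.
\end{lemma}
\begin{proof}
Let $(g,c)$ be the chosen option. Let $\gamma(s)$ be the gain on $S_{t,j}$ from a step of size $s$ toward $g$, so that $\gamma(c_j)=\Gamma_{t,j}$. The function $\gamma$ is $n$-Lipschitz on $[0,1]$.

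Replacing $c_j$ with $0$ changes the score by $3\xi-\Gamma_{t,j}$. On $\cG$ this change is at most $\xi$, so $\Gamma_{t,j}\ge2\xi$.

Next replace $c_j$ with $c_j/2$ rounded down to the grid. The penalty does not increase, and rounding changes $\gamma$ by at most $1\le\xi$. On $\cG$ we therefore have $\Gamma_{t,j}\ge\gamma(c_j/2)-2\xi$. By \eqref{eq:curv}, $\gamma(c_j/2)\ge\frac12\Gamma_{t,j}+\frac\mu8m_{t,j}$. Hence $\frac\mu8m_{t,j}\le\frac12\Gamma_{t,j}+2\xi\le\frac32\Gamma_{t,j}$.
\end{proof}

\begin{lemma}\label{lem:half}
Let $n_j$ be the number of records whose movement at the end of the run is at least $jW$. On $\cG$, $n_{j+1}\le n_j/2$ for $0\le j<K$. In particular, no record is ever frozen.
\end{lemma}
\begin{proof}
Fix $j$. Movement never decreases, so the rounds that a record spends in stratum $j$ form an interval. Its contributions to $\sum_t\Gamma_{t,j}$ telescope to a difference of two values of $\lambda(\cdot,y)$, which is at most $1$. At most $n_j$ records ever visit the stratum, so $\sum_t\Gamma_{t,j}\le n_j$.

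A record counted by $n_{j+1}$ enters stratum $j$ with movement at most $jW+1$ and leaves it with movement at least $(j+1)W$. It thus contributes at least $W-1=24/\mu$ to $\sum_tm_{t,j}$. By Lemma~\ref{lem:pay},
\[
\frac{24}\mu\,n_{j+1}\le\sum_tm_{t,j}\le\frac{12}\mu\sum_t\Gamma_{t,j}\le\frac{12}\mu\,n_j .
\]
It follows that $n_K\le n2^{-K}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:priv}. Assume $\cG$. We have $L(F_t)-L(F_{t+1})=\sum_j\Gamma_{t,j}$. This is zero in an idle round, and at least $2\xi$ in an active round by Lemma~\ref{lem:pay}.

Fix $t$, $g\in\cC_t$ and $s\in[0,1]$. Consider the option with candidate $g$ in which every $c_j$ equals $s$ rounded down to the grid. By Lemma~\ref{lem:half}, it applies this step to every record. Its score is therefore at least
\[
L(F_t)-L(F_t+s(g-F_t))-1-3K\xi .
\]
The chosen score is at most $\xi$ smaller, and $L(F_t)-L(F_{t+1})$ is at least the chosen score. Hence $L(F_{t+1})\le L(F_t+s(g-F_t))+(3K+2)\xi$. The asymptotic form of $\Delta$ follows from $V=O(\log n/\mu)$ and $\ln A=\ln N+O(\log^2n)$.
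\end{proof}

\subsection{Proof of Theorem \ref{thm:rules}}\label{app:rules}
Run StratBoost with the squared loss, $F_1=0$, $M=n$ and $\beta=1/n$. Offer the candidates $\clip((1-s)F_t+bh)$, where $h\in H$, and where $s\in[0,1]$ and $b\in[-1,1]$ are multiples of $1/n$. Let $\tau$ be the first idle round, or $n$ if there is none, and output $\hat F=F_{\tau+1}$. Privacy and the running time are immediate.

On $\cG$ there are at most $n/2$ active rounds, so round $\tau$ is idle. Put $F_t=\hat F$ for all $t>\tau$. The list depends only on the current predictor, so on $\cG$ the greedy inequality then holds for every $t\ge1$. Fix $a$, write $f=f_a$ and $B=B(a)$, and extend $L$ to real-valued predictors by the same formula.

\medskip\noindent\textbf{Training loss.} Let $n_h$ be the number of records with $h(x)=1$, and put $B_S=\sum_h|a_h|\sqrt{n_h}$. Minkowski's inequality gives $\E B_S^2\le nB^2$.

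If $B_S>0$, draw $h$ with probability $|a_h|\sqrt{n_h}/B_S$ and let $u=\operatorname{sign}(a_h)B_Sh/\sqrt{n_h}$. If $B_S=0$, let $u=0$. In both cases $\E u=f$ at the sample points and $\sum_Su(x)^2=B_S^2$. So for every $s\in[0,1]$,
\[
\E_uL((1-s)F_t+su)\le L((1-s)F_t+sf)+\tfrac12s^2B_S^2\le(1-s)L(F_t)+sL(f)+\tfrac12s^2B_S^2 .
\]
Some predictor $(1-s)F_t+bh$ thus meets this bound. The best $b$ is an average of residuals (or may be taken to be $0$), so it lies in $[-1,1]$. Clipping does not increase the loss, and rounding $s$ and $b$ then costs at most $2$. With $e_t=L(F_t)-L(f)$, we get on $\cG$
\[
e_{t+1}\le(1-s)e_t+\tfrac12s^2B_S^2+\Delta+2 .
\]
Take $s=2/(t+1)$, multiply by $t(t+1)/2$, and sum over $t\le m$. This gives, for every $m\ge1$,
\[
e_{m+1}\le\frac{2B_S^2}{m+1}+m(\Delta+2).
\]
On $\cG$, each round before $\tau$ lowers $L$ by at least $2\xi\ge4\ln A$. Hence $L(\hat F)+4\tau\ln A\le L(F_{m+1})+4(m+1)\ln A$, whether or not $\tau>m+1$. Off $\cG$, the left side is at most $n/2+4n\ln A$. Since $\Pr(\cG^c)\le1/n$, $L(f)\ge0$ and $\ln A\le\Delta$, we conclude that
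\begin{equation}\label{eq:train}
\E[L(\hat F)+4\tau\ln A]\le\E L(f)+\frac{2nB^2}{m+1}+O(m\Delta).
\end{equation}

\noindent\textbf{Generalization.} For a fixed $F:X\to[0,1]$, let $\psi=\lambda(F(x),y)-\lambda(f^*(x),y)$. Then $\E\psi=\frac12\|F-f^*\|_P^2$ and $|\psi|\le|F(x)-f^*(x)|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{-\psi/4}\le\exp(-\|F-f^*\|_P^2/16)$.

The stopped transcripts form a prefix-free set of words over an alphabet of size $A$, so their weights $A^{-\tau}$ sum to at most $1$. Each of them determines a predictor without reference to $S$. Summing over them,
\[
\E\exp\Big(\frac n{16}\|\hat F-f^*\|_P^2-\frac14\big(L(\hat F)-L(f^*)\big)-\tau\ln A\Big)\le1 .
\]
By Jensen's inequality, $n\,\E\|\hat F-f^*\|_P^2\le4\,\E[L(\hat F)+4\tau\ln A-L(f^*)]$. Now use \eqref{eq:train} and $\E[L(f)-L(f^*)]=\frac n2\|f-f^*\|_P^2$ to obtain
\[
\E\|\hat F-f^*\|_P^2\le2\|f-f^*\|_P^2+\frac{8B^2}{m+1}+O\Big(\frac{m\Delta}n\Big).
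\]
With $m=1+\lfloor B\sqrt{n/\Delta}\rfloor$, the last two terms are $O(B\sqrt{\Delta/n}+\Delta/n)$, and $\Delta=\widetilde O(1/\alpha)$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}
Run StratBoost with privacy parameter $\alpha'=\min(\alpha,n^{-1/3})$, $M=N+n$ and $\beta=1/n$. After submission $i$, offer $\{g_1,\dots,g_i\}$ until a round is idle or no rounds remain, and let $\hat F_i$ be the current predictor. On $\cG$ there are at most $n/2$ active rounds, so every $\hat F_i$ comes from an idle round. Fix the analyst's coins. The transcript $\Pi$ then determines all $\hat F_i$ and $g_j$.

For predictors $F$ and $g$, define
\[
d=\|F(x)-g(x)\|,\qquad \psi_{F,g}=\lambda(F(x),y)-\lambda(g(x),y)+\frac\mu4d^2 .
\]
Then $|\psi_{F,g}|\le\frac54d$. On $\cG$, we have $L(\hat F_i)\le L((\hat F_i+g_j)/2)+\Delta$ for $j\le i$, so \eqref{eq:curv} gives
\begin{equation}\label{eq:offset}
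\sum_S\psi_{\hat F_i,g_j}\le2\Delta .
\end{equation}
Let $\kappa=\mu/8$. For fixed $F$ and $g$,
\[
\E e^{-\kappa\psi_{F,g}}\le1-\kappa(R(F)-R(g))-\kappa\Big(\frac\mu4-\frac{25\kappa}{16}\Big)\E d^2\le e^{-\kappa(R(F)-R(g))}.
\]
Define
\[
\Phi(S,\Pi)=\kappa\max_{j\le i}\Big(n\big(R(\hat F_i)-R(g_j)\big)-\sum_S\psi_{\hat F_i,g_j}\Big).
\]
If $S$ is independent of $\Pi$, summing over the pairs $(i,j)$ gives $\E e^\Phi\le N^2$. The Donsker--Varadhan inequality therefore gives $\E\Phi\le I(S;\Pi)+2\ln N$ under the true joint law.

We bound the mutual information as in \citet{fs18}. The records $z_1,\dots,z_n$ are independent, so $I(S;\Pi)\le\sum_kI(z_k;\Pi\mid S_{-k})$. Each term is at most $\alpha'^2$, by Lemma~\ref{lem:priv} and the convexity of KL divergence. Using \eqref{eq:offset} on $\cG$ and $|\psi|\le\frac54$ off $\cG$,
\[
\E\max_{j\le i}\big(R(\hat F_i)-R(g_j)\big)\le\frac{2\Delta}n+\frac5{4n}+\frac8\mu\Big(\alpha'^2+\frac{2\ln N}n\Big).
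\]
Since $\Delta=\widetilde O(1/\alpha')$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $w=\lfloor(n/\alpha^2)^{1/3}/25\rfloor$ and $M=\lfloor900\alpha^2w^2\rfloor+1$. The assumption $\alpha n\ge25^3$ gives $1\le w\le n/25$, and so $8Mw\le7200\alpha^2w^3+8w\le n$. Since $w\ge(n/\alpha^2)^{1/3}/50$, it suffices to derive a contradiction from $\Delta\le w/200$.

Let $X=\{\star\}\cup\{0,1\}^M$, $F_1=0$ and $\cC_t=\{g_{t,0},g_{t,1}\}$, where
\[
g_{t,b}(\star)=\frac t{2M},\qquad g_{t,b}(x)=\mathbf 1[x_t=b]\quad\text{for }x\in\{0,1\}^M .
\]
The dataset has $n-w$ copies of $(\star,1)$ and $w$ records $(x^i,1)$ with $x^i\in\{0,1\}^M$. Let $\bar x_t=\frac1w\sum_ix^i_t$.

\medskip\noindent\textbf{The booster estimates every attribute.} By a fixed rule, such as taking the convex weights of least Euclidean norm, write $F_{t+1}=a_tg_{t,1}+a'g_{t,0}+a''F'$, where $F'$ is in the convex hull of $F_1$ and the earlier candidates. The vector $(a_t)_{t\le M}$ is a function of the transcript, so it is private.

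Replace $F'$ with $g_{t,0}$ in this expression. The prediction at $\star$ rises by at least $a''/(2M)$ and stays at most $\frac12$. The loss on the copies of $\star$ therefore falls by at least $(n-w)a''/(4M)\ge wa''$. The loss on the other records rises by at most $wa''$. So the predictor $a_tg_{t,1}+(1-a_t)g_{t,0}$ has loss at most $L(F_{t+1})$.

For $a\in[0,1]$, the loss of $ag_{t,1}+(1-a)g_{t,0}$ equals $\frac w2(a-\bar x_t)^2$ plus a term that does not depend on $a$. Comparing with $a=0$ and $a=1$, a $\Delta$-greedy run satisfies $(a_t-\bar x_t)^2\le\min(\bar x_t,1-\bar x_t)^2+2\Delta/w$. On every such dataset, with probability at least $9/10$, we thus have
\begin{equation}\label{eq:est}
a_t\le2\bar x_t+\tfrac1{10}\qquad\text{and}\qquad1-a_t\le2(1-\bar x_t)+\tfrac1{10}.
\end{equation}

\noindent\textbf{The estimates correlate with the records.} Draw $p_1,\dots,p_M$ independently with density $1/(2\ln(19)\,p(1-p))$ on $[\frac1{20},\frac{19}{20}]$. Given these, draw the bits $x^i_t$ independently with means $p_t$. The function $\phi_t(p)=\E[a_t\mid p_t=p]$ is a polynomial, and differentiating it gives
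\[
p(1-p)\phi_t'(p)=\E\Big[a_t\sum_i(x^i_t-p)\Bigm|p_t=p\Big].
\]
By \eqref{eq:est}, $\phi_t(\frac1{20})\le0.3$ and $\phi_t(\frac{19}{20})\ge0.7$. Let $Z_i=\sum_ta_t(x^i_t-p_t)$. Integrating against the density and summing over $t$,
\[
\sum_{i=1}^w\E Z_i\ge\frac{0.4M}{2\ln19}\ge\frac M{15}.
\]

\noindent\textbf{Privacy limits the correlation.} Let $(\tilde a_t)$ be the weights obtained when $x^i$ is replaced in the input by a fresh copy drawn with the same means, and let $Z_i'=\sum_t\tilde a_t(x^i_t-p_t)$. Given $p$ and $\tilde a$, the terms of $Z_i'$ are independent, with mean zero and variance at most $\frac14$. So $\E Z_i'=0$ and $\E|Z_i'|\le\sqrt M/2$.

The laws of $Z_i$ and $Z_i'$ satisfy the $(\alpha,\delta)$ inequality in both directions, and both variables lie in $[-M,M]$. Integrating the tails of their positive and negative parts gives
\[
\E Z_i\le(e^\alpha-1)\,\E|Z_i'|+2\delta M\le\alpha\sqrt M+2\delta M .
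\]
Hence $M/15\le w\alpha\sqrt M+2\delta wM$. Since $2\delta w\le2/75<1/30$, this forces $M\le900\alpha^2w^2$, which contradicts the choice of $M$. \qed

\subsection{Lower Bounds for Unrestricted Algorithms}\label{app:simple}
These arguments are standard. Let $\delta\le\alpha$ and $\alpha n\ge1$. Replacing one record changes the output law of a private algorithm by at most $e^\alpha-1+\delta\le3\alpha$ in total variation.

\medskip\noindent\textbf{One round.} Take the squared loss and suppose $m=\lfloor1/(10\alpha)\rfloor\ge1$. Place $m$ records at a point $x_0$ with a common label $b\in\{0,1\}$, and place the others elsewhere with label $0$. Offer the candidates $0$ and $\mathbf 1_{\{x_0\}}$, one of which has zero loss. If $\Delta<m/8$, a $\Delta$-greedy round has $|F_2(x_0)-b|<\frac12$ and so reveals $b$. The two output laws are within $0.3$ of each other, so this cannot happen with probability $9/10$ for both values of $b$.

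\medskip\noindent\textbf{Rule ensembles.} Let $\rho=1/(10\alpha n)$ and let $d\le1/\rho$ be a positive integer. Give mass $\rho$ to each of the points $1,\dots,d$, and the remaining mass to $0$. Let $H$ consist of the indicators of the points $1,\dots,d$. Label the data by $f_a$, for a uniformly random $a\in\{0,1\}^d$, so that $B(a)\le B:=d\sqrt\rho$.

Flipping $a_i$ changes $n\rho$ records in expectation, and hence changes the output law by at most $0.3$. Therefore $|\hat F(i)-a_i|\ge\frac12$ with probability at least $0.35$. Summing over $i$ gives $\E\|\hat F-f_a\|_P^2\ge0.35\,d\rho/4=\Omega(B/\sqrt{\alpha n})$.

\end{document}
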